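\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{A short proof of consistency and asymptotic normality\\
for estimation from multiple biased simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transition counts from several biased simulations can be combined into an
estimate of the unbiased stationary distribution by maximizing a Markov chain
likelihood under detailed balance constraints. Wu and No\'e proved that this
estimate is consistent and asymptotically normal even when the simulations are
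not Markovian. Their proof truncates the likelihood, establishes uniform
convergence, and appeals to two general theorems on extremum estimators. Here
we give a direct proof that needs none of these steps. With suitable weights on
their rows, the feasible transition matrices have total mass one. Taking square
roots in this identity gives an error bound at every simulation length, and
differentiating it gives the normal limit. The proof also shows that three of
the six conditions in the original normality theorem can be dropped.
\end{abstract}

\section{Introduction}

A simulated molecule may remain in one metastable region for longer than any
affordable run. Umbrella sampling \cite{TV} and metadynamics \cite{LP} shorten
these waiting times by adding known bias potentials, whose effect must then be
removed from the data. The weighted histogram method \cite{FS} does this from
the numbers of visits to each state. The transition matrix unweighting (TMU)
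method of Wu and No\'e \cite{WN} uses the numbers of transitions instead. It fits
one reversible transition matrix to each simulation, and couples the matrices
through their common unbiased stationary distribution. The same optimization
problem underlies the later dTRAM method \cite{WMRN}.

The main theoretical result on TMU is that the estimate is consistent and
asymptotically normal without a Markov assumption
\cite[Theorems 3.8 and 3.9]{WN}. The difficulty is that the log-likelihood is
unbounded below on the feasible set. Wu and No\'e truncate both the
log-likelihood and its limit, split the feasible set into two regions, and prove
that the truncated function converges uniformly. Consistency then follows from
a theorem of Newey and McFadden \cite[Theorem 2.1]{NM}. For normality they impose
six further conditions, use uniform convergence of the Hessians, and apply
\cite[Theorem 3.1]{NM}. A shorter calculation in \cite[Appendix A.4]{WMRN} checks
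that the true parameters solve the optimality equations when the counts have no
statistical error, but it does not control the effect of that error. Central
limit theorems for other reweighting estimators are proved in \cite{TVWD,LVDT}.

This paper proves both theorems from the inequality $\log x\le x-1$, linear
algebra, a first-order expansion and Slutsky's lemma. The devices we use are
classical. The direct approach to maximum likelihood with finitely many cells
goes back to Rao \cite{Rao} and Birch \cite{Birch}. The square-root estimate in
Appendix~\ref{app:consistency} is a finite-dimensional form of the basic
inequality for the Hellinger distance, as used by van de Geer \cite{vdG}.
Differentiating a normalization to simplify the score is standard for
multinomial and Markov models \cite{Cramer,Bill}; see also
\cite[Section 2]{HV}. Our contribution is to make these devices suffice for TMU,
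by two observations. First, we weight each row of a transition matrix by its
\emph{true} stationary probability and by the \emph{actual} length of its
simulation. Second, the identifiability assumption of \cite{WN} concerns a linear
system, so it already implies a Lipschitz bound. That bound controls the
stationary distribution and also makes the limiting Hessian nonsingular.

Section~\ref{sec:background} describes the simulations, and
Section~\ref{sec:mle} states the estimator and the results. The proofs are in the
appendices. We treat the exact maximum likelihood estimate, and do not discuss
the approximation developed in \cite[Section 4]{WN}.

\paragraph{Notation.}
A bar marks a true value, a hat an empirical value, and a tilde a maximum
likelihood estimate. Arrays are read as column vectors when needed, and
$\|\cdot\|$ is the Euclidean norm. Gradients are columns. We write $\pto$ and
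$\dto$ for convergence in probability and in distribution, and use the usual
stochastic order symbols $O_p$ and $o_p$. By convention $\log0=-\infty$ and
$0\log0=0$.

\section{Background}\label{sec:background}

The setting is that of \cite{WN}. A reference system has states
$\mathcal S=\{1,\dots,n\}$, free energies $\bar V_i$, and stationary distribution
$\bar\pi_i\propto\exp(-\bar V_i)$. For $k=1,\dots,K$, simulation $k$ runs on a
subset $\mathcal S^k\subseteq\mathcal S$ with a known bias potential $U^k$. Its
stationary distribution is
\[
\bar\pi^k_i=\frac{\gamma^k_i\bar\pi_i}{\sum_{l\in\mathcal S^k}\gamma^k_l\bar\pi_l},
\qquad \gamma^k_i=\exp(-U^k_i),\qquad i\in\mathcal S^k .
\]
It produces a trajectory $x^k_0,\dots,x^k_{M_k}$, with $M_k\ge1$, that contains
$C^k_{ij}$ transitions from $i$ to $j$. Put
\[
M=\sum_kM_k,\qquad \hat w_k=M_k/M,\qquad \hat X^k=C^k/M_k .
\]
Limits of estimates are taken as $M\to\infty$. The following three properties
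take the place of the Markov property.

\paragraph{Asymptotic stationarity.}
The finite-dimensional distributions of $(x^k_{t+s})_{s\ge0}$ converge as
$t\to\infty$, and the law of $x^k_t$ tends to $\bar\pi^k$. We write
\[
\bar X^k_{ij}=\lim_{t\to\infty}\Pr(x^k_t=i,\ x^k_{t+1}=j)=\bar\pi^k_i\bar T^k_{ij},
\]
which defines the true transition matrix $\bar T^k$.

\paragraph{Wide-sense ergodicity.}
The observed transition frequencies satisfy $\hat X^k\pto\bar X^k$.

\paragraph{Detailed balance.}
The matrix $\bar X^k$ is symmetric.

\begin{remark}
If the lengths $M_k$ are random, hypotheses on limits and independence refer to
the runs as recorded, lengths included. This is also how they are used in
\cite{WN}.
\end{remark}

\section{Maximum likelihood estimation from biased simulations}\label{sec:mle}

\subsection{The estimator}\label{sec:estimator}

We index transitions by $e=(k,i,j)$ with $i,j\in\mathcal S^k$, and write
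$T_e=T^k_{ij}$, and likewise for other arrays. Let $\Theta$ be the set of pairs
$\theta=(\pi,T)$ in which $\pi$ is a probability vector on $\mathcal S$,
$T=(T^1,\dots,T^K)$ consists of stochastic matrices on
$\mathcal S^1,\dots,\mathcal S^K$, and
\begin{equation}\label{eq:db}
\gamma^k_i\pi_iT^k_{ij}=\gamma^k_j\pi_jT^k_{ji}\qquad\text{for all }(k,i,j).
\end{equation}
The TMU estimate $\tilde\theta=(\tilde\pi,\tilde T)$ is any measurable choice of a
maximizer over $\Theta$ of
\[
\hat Q(\theta)=\sum_e\hat w_k\hat X_e\log T_e .
\]
A maximizer exists because $\Theta$ is nonempty and compact and $\hat Q$ is upper
semicontinuous.

\begin{remark}\label{rem:move}
The following operation is taken from \cite[Appendix A]{WN}. If $i\ne j$ and
$C^k_{ij}=C^k_{ji}=0$, add $T^k_{ij}$ to $T^k_{ii}$, add $T^k_{ji}$ to $T^k_{jj}$,
and replace $T^k_{ij}$ and $T^k_{ji}$ by zero. Row sums and \eqref{eq:db} are
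preserved, and no term of $\hat Q$ decreases. So fixing all such pairs at zero,
as in the reduced problem of \cite{WN}, does not change the maximum, and our
results cover the solutions of that problem. If $C^k_{ii}>0$ and $T^k_{ij}>0$, the
operation strictly increases any finite value of $\hat Q$.
\end{remark}

\subsection{Convergence analysis}

The idea is that the weighted square roots of the entries of $T$ form a unit
vector. In these coordinates the log-likelihood lies below its tangent plane at
the true value. A point of larger likelihood is therefore confined to a cap of
the unit sphere, and this cap is small when the observed frequencies are
accurate. We work under the five standing assumptions of \cite{WN}.

\begin{assumption}\label{a:finite}
All entries of $\bar V$ and of the bias potentials are finite.
\end{assumption}

\begin{assumption}\label{a:weights}
For every $k$, $\hat w_k\pto\bar w_k$ for a constant $\bar w_k>0$.
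\end{assumption}

\begin{assumption}\label{a:sim}
Every simulation has the three properties in Section~\ref{sec:background}.
\end{assumption}

\begin{assumption}\label{a:support}
If $\bar X^k_{ij}=0$, then $\Pr(x^k_t=i,\ x^k_{t+1}=j)=0$ for every $t$.
\end{assumption}

\begin{assumption}\label{a:unique}
The only $\pi$ with $(\pi,\bar T)\in\Theta$ is $\bar\pi$.
\end{assumption}

Thus $\bar\theta=(\bar\pi,\bar T)\in\Theta$, and all $\bar\pi_i$ and $\bar\pi^k_i$
are positive. The set $E=\{e:\bar X_e>0\}$ is symmetric in $i$ and $j$. Almost
surely no transition outside $E$ is observed, and we discard the exceptional
null event. In particular,
$\hat Q(\tilde\theta)\ge\hat Q(\bar\theta)>-\infty$.

Define row weights and residuals by
\begin{equation}\label{eq:xi}
\hat a_e=\hat w_k\bar\pi^k_i,\qquad \bar a_e=\bar w_k\bar\pi^k_i,\qquad
\xi_e=\hat w_k(\hat X_e-\bar X_e).
\end{equation}
The objective and its limiting version are then
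\[
\hat Q(\theta)=\sum_{e\in E}(\hat a_e\bar T_e+\xi_e)\log T_e,\qquad
\bar Q(\theta)=\sum_{e\in E}\bar a_e\bar T_e\log T_e .
\]
Summing over $j$, then $i$, then $k$ gives the identity on which both theorems
rest:
\begin{equation}\label{eq:one}
\sum_e\hat a_eT_e=\sum_e\bar a_eT_e=1\qquad\text{for every }\theta\in\Theta .
\end{equation}
We first note that it is enough to control the transition matrices.

\begin{lemma}\label{lem:lip}
Under Assumptions \ref{a:finite}--\ref{a:unique} there is a constant $\kappa$,
independent of the data, such that
$\|\theta-\bar\theta\|\le\kappa\|T-\bar T\|$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The argument is in Appendix~\ref{app:lip}.
\end{proof}

\begin{theorem}\label{thm:consistency}
Under Assumptions \ref{a:finite}--\ref{a:unique}, for every $M$,
\begin{equation}\label{eq:bound}
\|\tilde\theta-\bar\theta\|\le\frac{4\kappa\chi}{\sqrt{\min_e\hat a_e}},
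\qquad\text{where}\quad
\chi=\Bigl(\sum_{e\in E}\hat w_k\frac{(\hat X_e-\bar X_e)^2}{\bar X_e}\Bigr)^{1/2}.
\end{equation}
In particular, $\tilde\theta\pto\bar\theta$.
\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{app:consistency}.
\end{proof}

The limit law is stated in the coordinates of \cite{WN}. Suppose that $E$
contains all diagonal indices $(k,i,i)$. Let $\theta_r$ list
$\pi_1,\dots,\pi_{n-1}$ and the entries $T^k_{ij}$ with $(k,i,j)\in E$ and $i<j$.
We recover $\theta(\theta_r)$ by setting $T_e=0$ outside $E$ and then computing
$\pi_n$ from $\sum_i\pi_i=1$, the entries below the diagonal from \eqref{eq:db},
and the diagonal entries from the row sums. Let $\Omega$ be the open set of those
$\theta_r$ for which all $\pi_i$ and all $T_e$, $e\in E$, are positive. The map
$\theta(\cdot)$ is smooth on $\Omega$, and
\begin{equation}\label{eq:chart}
\theta(\Omega)=\{\theta\in\Theta:\ \pi_i>0\text{ for all }i,\
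\text{and }T_e>0\text{ exactly when }e\in E\}.
\end{equation}
This set contains $\bar\theta$. Let $G$ be the Jacobian of
$\Phi=(\log T_e)_{e\in E}$ and $H$ the Hessian of $\bar Q$, both taken with respect
to $\theta_r$ at $\bar\theta_r$. The entries of $\xi$ and of $\hat X^k-\bar X^k$
outside $E$ vanish, and we omit them from now on.

\begin{theorem}\label{thm:normal}
In addition to Assumptions \ref{a:finite}--\ref{a:unique}, suppose that
\begin{enumerate}
\item[(i)] $\sqrt{M_k}\,(\hat X^k-\bar X^k)\dto\mathcal N(0,\Sigma^k_X)$ for
every $k$;
\item[(ii)] $\bar X^k_{ii}>0$ for every $k$ and every $i\in\mathcal S^k$;
\item[(iii)] the simulations are independent.
\end{enumerate}
Then $H$ is negative definite, and
\[
\sqrt M\,(\tilde\theta_r-\bar\theta_r)\dto\mathcal N(0,H^{-1}\Sigma H^{-1}),
\]
where $\Sigma=G^\tr\Sigma_{Xw}G$ and
$\Sigma_{Xw}=\operatorname{diag}(\bar w_1\Sigma^1_X,\dots,\bar w_K\Sigma^K_X)$.
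\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{app:normal}.
\end{proof}

\begin{remark}
Theorems \ref{thm:consistency} and \ref{thm:normal} contain Theorems 3.8 and 3.9
of \cite{WN}. Conditions (i)--(iii) are Conditions 1, 3 and 4 of the latter. Its
other conditions are not needed: that $\tilde\theta$ come from the reduced
problem, that $\sqrt M(\hat w-\bar w)\pto0$, and that $H$ be nonsingular. The rate
condition disappears because the residuals \eqref{eq:xi} are centered with the
actual weights $\hat w_k$.
\end{remark}

\begin{remark}
The centered free energies $V_i=-\log\pi_i+n^{-1}\sum_j\log\pi_j$ are smooth in
$\pi$ near $\bar\pi$. Their estimates therefore inherit consistency and, by the
delta method, asymptotic normality.
\end{remark}

\section{Conclusions}

Consistency and asymptotic normality of TMU follow from the normalization
\eqref{eq:one} and from the linearity of detailed balance in $\pi$. Only an upper
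bound on the logarithm is needed to locate the maximizer, so the singularity at
zero causes no difficulty. The dynamics enters only through the residuals $\xi$.
Hence any error estimate for the transition frequencies passes to
$\tilde\theta$ through \eqref{eq:bound}. Likewise, the expansion \eqref{eq:linear}
below does not use independence, so it gives the limit law for coupled
simulations whenever $\sqrt M\xi$ has a joint normal limit.

\appendix

\section{Proof of Lemma \ref{lem:lip}}\label{app:lip}

For $p\in\mathbb R^n$, let $B(T)p$ be the vector whose first entry is $\sum_ip_i$
and whose other entries are $\gamma^k_ip_iT^k_{ij}-\gamma^k_jp_jT^k_{ji}$. The
matrix $B(T)$ is affine in $T$, and $B(T)\pi=(1,0,\dots,0)^\tr$ for every
$\theta\in\Theta$.

Suppose that $B(\bar T)p=0$. Since $\bar\pi$ is positive,
$(\bar\pi+tp,\bar T)\in\Theta$ for small $t>0$, and Assumption~\ref{a:unique} gives
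$p=0$. Thus $B(\bar T)$ has a left inverse $R$, and for every $\theta\in\Theta$,
\[
\pi-\bar\pi=RB(\bar T)(\pi-\bar\pi)=R\bigl(B(\bar T)-B(T)\bigr)\pi .
\]
As $\|\pi\|\le1$, the norm of the right side is at most a constant times
$\|T-\bar T\|$. \qed

\section{Proof of Theorem \ref{thm:consistency}}\label{app:consistency}

Put $z_e=(\hat a_e\tilde T_e)^{1/2}$ and $\bar z_e=(\hat a_e\bar T_e)^{1/2}$ for
all $e$. By \eqref{eq:one}, both $z$ and $\bar z$ are unit vectors, so
$2\bar z^\tr(z-\bar z)=-\|z-\bar z\|^2$. Let $u_e=\xi_e/\bar z_e$ for $e\in E$ and
$u_e=0$ otherwise; then $\|u\|=\chi$. From $\log x\le x-1$ we get
\begin{align*}
0\le\hat Q(\tilde\theta)-\hat Q(\bar\theta)
&=2\sum_{e\in E}(\bar z_e+u_e)\,\bar z_e\log\frac{z_e}{\bar z_e}\\
&\le2(\bar z+u)^\tr(z-\bar z)
\le-\|z-\bar z\|^2+2\chi\|z-\bar z\| .
\end{align*}
Here we used that $(\bar z_e+u_e)\bar z_e=\hat w_k\hat X_e\ge0$ on $E$ and that
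$\bar z+u$ vanishes outside $E$. Hence $\|z-\bar z\|\le2\chi$.

Transition probabilities lie in $[0,1]$, so
$|\tilde T_e-\bar T_e|\le2|z_e-\bar z_e|/\sqrt{\hat a_e}$, and Lemma~\ref{lem:lip}
gives \eqref{eq:bound}. Consistency follows because $\chi\pto0$ and
$\hat a_e\pto\bar a_e>0$. \qed

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

Regard $T$, $\hat Q$ and $\bar Q$ as functions of $\theta_r\in\Omega$. For $e\in E$
let $g_e=\nabla\log T_e$ and $\bar g_e=g_e(\bar\theta_r)$, so that the rows of $G$
are the $\bar g_e^\tr$. Differentiating \eqref{eq:one} gives
$\sum_{e\in E}\hat a_eT_eg_e=\sum_{e\in E}\bar a_eT_eg_e=0$. Subtracting these sums
from the gradients of $\hat Q$ and $\bar Q$, we obtain on $\Omega$
\begin{equation}\label{eq:score}
\nabla\hat Q=\sum_{e\in E}\bigl[\xi_e-\hat a_e(T_e-\bar T_e)\bigr]g_e,\qquad
\nabla\bar Q=-\sum_{e\in E}\bar a_e(T_e-\bar T_e)\,g_e .
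\end{equation}

\paragraph{Part (1).}
We first show that $H$ is negative definite. Differentiating the second formula
at $\bar\theta_r$, where $T=\bar T$, gives
\begin{equation}\label{eq:H}
H=-\sum_{e\in E}\bar a_e\bar T_e\,\bar g_e\bar g_e^\tr .
\end{equation}
If $h^\tr Hh=0$, then $\bar g_e^\tr h=0$ for all $e\in E$, so
$T(\bar\theta_r+th)-\bar T=o(t)$ as $t\to0$. Lemma~\ref{lem:lip} then gives
$\|th\|=o(t)$, that is, $h=0$.

\paragraph{Part (2).}
Next we show that $\tilde\theta_r$ is a critical point. By (ii), ergodicity and
Theorem~\ref{thm:consistency}, with probability tending to one all $C^k_{ii}$, all
$\tilde\pi_i$ and all $\tilde T_e$ with $e\in E$ are positive. On this event
$\tilde T_e=0$ outside $E$, since otherwise the operation in Remark~\ref{rem:move}
would increase $\hat Q$. By \eqref{eq:chart},
$\tilde\theta=\theta(\tilde\theta_r)$ and $\tilde\theta_r$ maximizes $\hat Q$ on the
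open set $\Omega$. Thus $\nabla\hat Q(\tilde\theta_r)=0$.

\paragraph{Part (3).}
Finally we solve this equation for $d=\tilde\theta_r-\bar\theta_r$. By (i) and
\eqref{eq:bound}, $\xi$ and $d$ are $O_p(M^{-1/2})$. On the event of Part (2),
smoothness gives, for $e\in E$,
\[
\tilde T_e-\bar T_e=\bar T_e\,\bar g_e^\tr d+o_p(M^{-1/2}),\qquad
g_e(\tilde\theta_r)=\bar g_e+o_p(1),
\]
and we also have $\hat a_e=\bar a_e+o_p(1)$. Inserting these in the first formula
of \eqref{eq:score} and using \eqref{eq:H} yields
$0=G^\tr\xi+Hd+o_p(M^{-1/2})$. Therefore
\begin{equation}\label{eq:linear}
\sqrt M\,(\tilde\theta_r-\bar\theta_r)=-H^{-1}G^\tr\sqrt M\,\xi+o_p(1).
\end{equation}
The $k$-th block of $\sqrt M\xi$ is
$\sqrt{\hat w_k}\,\sqrt{M_k}\,(\hat X^k-\bar X^k)$. By (i), (iii) and Slutsky's
lemma, $\sqrt M\xi\dto\mathcal N(0,\Sigma_{Xw})$, and \eqref{eq:linear} gives the
stated limit. \qed

\end{document}
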